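# The Size of Exact Convex Formulations for Weighted Robust Geometric Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the polynomial bounds for model fitting with outliers can be improved. Ask, Enqvist and Kahl fit one $d$-parameter model to $n$ measurements by examining $O(n^d)$ inlier sets, under the truncated $L_2$-norm as well as the 0–1 loss. For $k$ models and the 0–1 loss they search $O(n^{dk})$ combinations. We measure cost by the size of a convex program that is built for the given measurements, is exact for all nonnegative weights on them, and consists of arbitrary convex constraints of bounded dimension.

For fixed $k$ and $d\ge2$ and quadratic residuals, we prove that the optimal exponent of $n$ is $dk$ under the truncated $L_2$-norm and $d\max(1,k/2)$ under the 0–1 loss. The two losses thus cost the same for one model and differ by a square for several. For planar rigid registration we obtain the same exponents, with $d=3$, exactly for one motion and up to additive constants for $k$ motions. The lower bounds use no complexity hypothesis. They concern program size, not the running time of unrestricted algorithms.

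## 1. Introduction

Robust fitting is non-convex, but for a low-dimensional model it splits into polynomially many simple problems. Ask, Enqvist and Kahl [4] list $O(n^d)$ candidate inlier sets and solve a least-squares problem for each. In this way the truncated $L_2$-norm costs no more than counting outliers. For $k$ models they retreat to the 0–1 loss and solve a maximum $k$-cover problem, in worst-case time $O(n^{dk+1})$. Their enumeration does not depend on how the measurements are weighted, and it can be written as one large convex program. We determine how small such a program can be.

As an example, consider two tissue fragments that have moved rigidly between two images. The search in [4] ranges over about $n^6$ pairs of motions. If outliers are counted, we show that a linear program of size about $n^3$ is exact, and that this exponent is optimal. Under the truncated $L_2$-norm the exponent is at least 4, even if each constraint may contain a whole least-squares problem.

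**Related work.** Consensus maximization is W[1]-hard in the dimension [11]. Bounds near $n^d$ are known for fitting one halfspace, assuming that affine degeneracy is hard or allowing only sidedness queries [21]. Conditional bounds for maximum $k$-cover in general set systems are given in [14]. Several hypotheses behind bounds of this kind have recently been refuted [3, 7], which makes unconditional statements desirable. On the positive side, enumeration also solves multi-model least squares in polynomial time [17, 18].

Lower bounds on formulations start from the factorization theorem of Yannakakis [25] and its conic version [15]. Exponential bounds based on unique disjointness are known for linear programs [13] and for small semidefinite blocks [12]. Closest to our matrix bound are the entropy argument of [8] and the bounds for lopsided disjointness in [19, 24]. Treewidth is related to formulation size in [1]. These works treat combinatorial problems with a growing number of variables. Here there are only $dk$ real unknowns, and no constant factor may be lost in the exponent.

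**Contributions.** The main contribution is the set of lower bounds in the table. An entry $\gamma$ stands for size $n^{\gamma-\delta}$ or $O(n^{\gamma+\delta})$ for every $\delta>0$. The bounds are for formulations that are exact for all nonnegative weights and whose constraints have bounded dimension. The lower bounds persist when this dimension is a small power of $n$.

| Residuals | Loss | Lower bound | Upper bound |
|---|---|---|---|
| Quadratic, $d\ge2$ | truncated $L_2$ | $dk$ | $dk$ |
| Quadratic, $d\ge2$ | 0–1 | $d\max(1,k/2)$ | $d\max(1,k/2)$ |
| Planar registration | truncated $L_2$ | $\max(3,2k,3k-6)$ | $3k$ |
| Planar registration | 0–1 | $\max(3,k,3k/2-3)$ | $\max(3,3k/2)$ |

In both classes the losses are separated for every $k\ge2$. The upper bounds are included to show tightness. The one for the 0–1 loss adapts the divide-and-conquer method for Klee's measure problem [22, 9].

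## 2. Problem Formulation

**Losses.** Let $D$ be a real algebraic set of dimension $d\ge1$. Let $r_1,\dots,r_n$ be residual functions on $D$ whose squares are polynomials of bounded degree. The set $D$, the degree and $k$ are fixed. We scale the inlier threshold to 1, so the two losses are
$$\ell(r)=\min(r^2,1)\qquad\text{and}\qquad \ell(r)=[\,|r|>1\,],$$
where brackets denote an indicator. A tuple $\Theta=(\theta_1,\dots,\theta_k)\in D^k$ has the loss vector $L(\Theta)$ with entries $L_i(\Theta)=\min_a\ell(r_i(\theta_a))$.

**Problem 1.** *Given weights $w\in\mathbb R^n_{\ge0}$, compute $\mathrm{OPT}(w)=\inf_\Theta\, w\cdot L(\Theta)$.*

**Example.** In registration, $D$ is the group of orientation-preserving rigid motions of the plane, and $d=3$. A correspondence $(x,y)$ has residual $|\theta(x)-y|$.

**A reformulation.** We replace Problem 1 by minimizing $w\cdot v$ over a convex set. The set may depend on the residuals in any way, but not on $w$.

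**Definition 1.** *A* formulation *of* size $M$ *and* width $\beta$ *is a set $Q$ of points $(v,u)$, with $v\in\mathbb R^n$ and auxiliary variables $u$, defined by any number of linear equations and by*
$$T_\nu(v,u)\in K_\nu,\qquad \nu=1,\dots,M.$$
*Here $T_\nu$ is affine and $K_\nu\subseteq\mathbb R^\beta$ is any convex set. The formulation is* exact *if every $L(\Theta)$ is the $v$-part of a point of $Q$, and $w\cdot v\ge\mathrm{OPT}(w)$ on $Q$ for all $w\ge0$.*

Linear programs have width 1. Semidefinite programs with blocks of bounded order have bounded width. The sets $K_\nu$ need not be tractable.

**Definition 2.** *For a given loss and $k$, a class of residuals is* $\gamma$-hard *if for every $\delta>0$ there is $c>0$ with the following property. For all large $n$, the class contains $n$ residuals for which every exact formulation of width at most $n^c$ has size at least $n^{\gamma-\delta}$.*

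## 3. Small Formulations

**Theorem 1.** *Under the truncated $L_2$-norm there is an exact formulation of bounded width and size $O(n^{dk})$. Under the 0–1 loss there is, for every $\delta>0$, an exact linear program of size $O(n^{d\max(1,k/2)+\delta})$.*

A residual *crosses* a subset of $D$ if it is an inlier at one point of the subset and an outlier at another. The next lemma follows the hierarchical construction in [2].

**Lemma 1.** *For every $\delta>0$ there is $C$ with the following property. For any $\rho\ge1$ and any list of $n$ residuals, repetitions allowed, $D$ can be partitioned into at most $C\rho^{d+\delta}$ cells, each crossed by at most $n/\rho$ entries of the list.*

*Proof.* We allow the domain and the inlier regions to be any semialgebraic sets of bounded complexity, and use induction on $d$. The case $d=0$ is trivial. Cylindrical decomposition [6] splits the domain into boundedly many pieces that project injectively into $\mathbb R^d$, so we may take the domain to be $\mathbb R^d$.

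We use polynomial partitioning [16, 2]. Given $n$ semialgebraic sets of bounded complexity and dimension below $d$, and any $E\ge1$, there is a nonzero polynomial of degree $O(E)$ such that the complement of its zero set has $O(E^d)$ components, each meeting $O(n/E)$ of the sets.

Apply this to the boundaries of the inlier regions. For each component, recursively partition $\mathbb R^d$ for the boundaries that meet it, and intersect the result with the component. Treat the zero set by induction on $d$. The number of cells satisfies
$$f(\rho)\le cE^df(c\rho/E)+C_E\,\rho^{d-1+\delta},$$
with $c$ independent of $E$ and $f(\rho)=1$ for $\rho\le1$. A large constant $E$ gives the claim. □

*Proof (Theorem 1, truncated $L_2$-norm).* A tuple $\Theta$ assigns each residual to its best model or declares it an outlier. This assignment $\pi$ is determined by the signs of $O(n)$ polynomials of bounded degree on $D^k$. Such polynomials have $O(n^{dk})$ sign patterns [6].

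Let $\psi(\Theta)$ list the monomials up to the degree bound, including 1. The losses charged by a fixed assignment $\pi$ have the form $A_\pi\psi(\Theta)$ for a matrix $A_\pi$. They dominate $L(\Theta)$, with equality when $\Theta$ induces $\pi$. For each assignment that occurs, take a variable $u_\pi$ in the convex cone generated by $\psi(D^k)$. Require the coordinates belonging to the monomial 1 to sum to 1, and set $v=\sum_\pi A_\pi u_\pi$. Every loss vector is feasible, and every feasible $v$ dominates a convex combination of loss vectors. □

For $k=1$ this is Algorithm 1 of [4], written as a convex program.

*Proof (Theorem 1, 0–1 loss).* We first compute $\mathrm{OPT}(w)$ by a circuit of additions and minima that does not depend on $w$.

A subproblem has a set $S$ of at most $n$ residuals and, for each model, a region of $D$ and a price for each inlier pattern on $S$ occurring in that region. It asks for one pattern per model, minimizing the sum of the prices plus the weight of the common outliers. Initially the regions are $D$ and the prices are zero.

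Fix a large integer $\rho$. We split the product of the regions into products $\Delta_1\times\dots\times\Delta_k$, one factor at a time. Suppose $\Delta_1,\dots,\Delta_{a-1}$ are chosen, each crossed by at most $n/\rho$ residuals, and let $U$ contain the residuals crossing any of them. Apply Lemma 1, with parameter $k\rho$, to $S$ together with $\rho$ copies of $U$. This list has at most $kn$ entries. So each cell $\Delta_a$ is crossed by at most $n/\rho$ members of $S$ and at most $n/\rho^2$ members of $U$.

In each product, the set $S'$ of residuals crossing two or more factors therefore has size at most $kn/\rho^2$. The loss of any other residual depends on at most one model, and we add it to the prices of that model (of model 1, if it is constant). We then merge patterns that agree on $S'$, keeping the least price, and recurse on $S'$. The answer is the minimum over all products.

Updating the prices requires, for each pattern, the weight of its outliers within a specified subset of $S$. Apply Lemma 1 recursively with a large constant parameter, until no residual crosses a cell. At each cell, add the weights that have just been decided to the sum inherited from its parent. This takes $O(n^{d+2\delta})$ gates, which also bounds the number of patterns. The circuit size thus satisfies
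$$T(n)\le\big(C(k\rho)^{d+\delta}\big)^k\big(T(kn/\rho^2)+O(n^{d+2\delta})\big).$$
For any $\gamma>\max(d+2\delta,\,k(d+\delta)/2)$, a large $\rho$ gives $T(n)=O(n^\gamma)$.

The circuit becomes a linear program as in [20]. Take one variable per gate. Bound it above by $w_i$ or 0 at an input, by the sum of its arguments at an addition, and by each argument at a minimum. The largest feasible output is $\mathrm{OPT}(w)$. The dual has $O(T(n))$ nonnegative variables, equations independent of $w$, and an objective $w\cdot v$. With $n$ slack variables, its projection to $v$ becomes an upward closed polyhedron on which $\min w\cdot v=\mathrm{OPT}(w)$ for all $w\ge0$. By separation, this polyhedron contains every $L(\Theta)$. □

The last step applies to every such circuit. Our lower bounds for the 0–1 loss therefore also hold for these dynamic programs.

## 4. Lower Bounds

The idea is to confine each model to a tiny grid with $N$ points per coordinate. We describe a grid point by its remainders modulo a bounded number of small primes. (Remainders are used to pack data into few coordinates in [10].) One linear form with about $N$ values can reveal two chosen remainders.

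The losses differ in how a shared measurement joins two models. Under the truncated $L_2$-norm it compares two real numbers, and about $N$ measurements will express any function of two remainders. Under the 0–1 loss it combines two threshold tests, and we use about $N^2$.

**Local coordinates.** For each small $\tau>0$ and each model $a$, fix a map $\theta_a^\tau:\mathbb R^d\to D$. For $\xi=(\xi_1,\dots,\xi_k)$, let $\Theta^\tau(\xi)$ be the tuple of the $\theta_a^\tau(\xi_a)$. Limits are taken as $\tau\to0$, with everything else fixed, uniformly for bounded $\xi$. Residuals may depend on $\tau$.

**Definition 3.** *Let $f_a$ be affine functions on $\mathbb R^d$, given for one or two models $a$. A* probe *for them at* level $\kappa$ *is a residual $r$, with a positive scale $\sigma\to0$ satisfying $\tau=O(\sigma)$, such that:*

1. $|r(\theta_a^\tau(\xi_a))|=\kappa+\sigma\,(f_a(\xi_a)+o(1))$ *for these models;*
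2. $|r(\theta_b^\tau(\xi_b))|>1$ *for the other models, when $\xi$ is bounded and $\tau$ is small;*
3. *for every model $a$, the value $|r(\theta_a^\tau(\xi_a))|$ differs from its value at 0 by $O(\sigma|\xi_a|)$ whenever $\sigma|\xi_a|\le1$.*

**Condition 1.** *Every nonconstant affine function has a level-1 probe at every single model.*

**Condition 2.** *There are two kinds of* anchors*, each consisting of a bounded number of residuals.*

*(a) For every $R$ there are anchors that are all inliers of $\Theta^\tau(\xi)$ when $|\xi|\le R$. Any tuple that has them all as inliers is, after reordering, $\Theta^\tau(\xi)$ with $|\xi|=O(R)$.*

*(b) There are $k$ lists of anchors such that no model has inliers in two lists. The sum of squares of list $a$ at $\theta_a^\tau(\xi_a)$ is $\tau^2(c_1|\xi_a|^2+o(1))$. Every model can be written as $\theta_a^\tau(\xi_a)$ so that this sum is at least $c_2\tau^2|\xi_a|^2$. Here $c_1,c_2>0$.*

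**Digits.** Fix an integer $\mu$. For large $N$, put $P=N^{1/\mu}$ and $G=\{0,\dots,N-1\}^{dk}$. A *digit* of model $a$ is a function $\lambda(\xi_a)\bmod q$ on $G$. Here $q\in[P,2P]$ is prime, and $\lambda$ is an integer linear form, nonzero modulo $q$, with coefficients $O(P)$. We use a number of digits that is independent of $N$, all with different primes.

**Definition 4.** *Digits of the same model are* linked*. Digits $\lambda(\xi_a)\bmod q$ and $\lambda'(\xi_b)\bmod q'$ of different models are* linked *if, for all signs and all real $j,j'$, there are*

1. *a level-1 probe for some positive multiples of $\pm\lambda+j$ and $\pm\lambda'+j'$;*
2. *a level-$\frac12$ probe for which $f_a(\xi_a)-f_b(\xi_b)$ is a nonzero multiple of $q'\lambda(\xi_a)\pm q\lambda'(\xi_b)-j$.*

Following [23], a *bramble* is a family of nonempty connected sets in the graph of links, any two of which intersect or are joined by a link. A set of digits *hits* the bramble if it meets every member.

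**Theorem 2.** *Assume Conditions 1 and 2. Suppose that for every $\mu$ and all large $N$ there are digits and a bramble such that the values of any hitting set leave at most $N^{dk-\gamma}$ possibilities for $\xi\in G$. Then the class is $\gamma$-hard under the truncated $L_2$-norm and $\gamma/2$-hard under the 0–1 loss. If all digits belong to one model, it is $\gamma$-hard under both.*

The proof uses three lemmas. The first is a form of the factorization theorem [25, 15].

**Lemma 2.** *Suppose there is an exact formulation of size $M\ge1$ and width $\beta$. Consider a matrix with entries $w\cdot L(\Theta)-c$, whose columns are tuples $\Theta$ and whose rows are pairs with $w\ge0$ and $c\le\mathrm{OPT}(w)$. It is a sum of $M$ nonnegative matrices of rank at most $\beta+1$.*

*Proof.* Replace $K_\nu$ by $T_\nu(Q)$, and the equations by those of the affine hull $\operatorname{aff}Q$. This leaves $Q$ unchanged. Put $T=(T_1,\dots,T_M)$, $K=\prod K_\nu$ and $F=T(\operatorname{aff}Q)$. A relative interior point of $Q$ maps to a point $p\in F$ in the relative interior of $K$.

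Fix a row. The function $w\cdot v-c$ is nonnegative on $Q$. So it is constant in every direction of $\operatorname{aff}Q$ in which $T$ is constant, since $Q$ contains whole lines in those directions. It therefore equals $g\circ T$, where $g$ is affine on $F$ and nonnegative on $F\cap K$.

We extend $g$ to an affine function that is nonnegative on $K$. This is trivial if $g$ is constant. Otherwise, separate $K$ from $\{g<0\}$ inside $\operatorname{aff}K$. This gives a nonconstant affine $g'$ with $g'\ge0$ on $K$ and $g'\le0$ on $\{g<0\}$. The latter implies $g'=sg-s'$ on $F$ for some $s,s'\ge0$. Since $g'(p)>0$, we have $s>0$, and $(g'+s')/s$ is the extension.

An affine function that is nonnegative on $\prod K_\nu$ is a sum of affine functions $g_\nu$ that are nonnegative on $K_\nu$. For each column fix a point of $Q$ above $L(\Theta)$. The values of $g_\nu\circ T_\nu$ at these points form the required matrices. □

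The second lemma combines an entropy argument like that of [8, 19] with the maximum-volume basis of [5].

Let $\chi_1,\dots,\chi_m$ be functions on a finite set $G$, not necessarily distinct. A *labelling* $\phi=(\phi_1,\dots,\phi_m)$ gives a bit $\phi_j(t)$ to every value $t$ of every $\chi_j$. Write $z(\phi,\xi)=(\phi_j(\chi_j(\xi)))_{j\le m}$.

**Lemma 3.** *Let $\mathcal B$ be a family of nonempty subsets of $\{1,\dots,m\}$. Let $h:\{0,1\}^m\to\mathbb R_{\ge0}$ satisfy $h(0)=1$ and $h(1_B)=0$ for $B\in\mathcal B$. Suppose that whenever $J$ meets every $B$, the values $\chi_j(\xi)$, $j\in J$, leave at most $W$ possibilities for $\xi$. Let $A$ be a sum of $M$ nonnegative matrices $A_\nu$ of rank at most $\beta$, with*
$$|A(\phi,\xi)-h(z(\phi,\xi))|\le2^{-m-1}\quad\text{for all }\phi,\xi.$$
*Then $|G|\le WM(C\beta^2\log 2M)^m$, where $C$ depends only on $h$.*

*Proof.* Expectations are over uniform $\phi$. For fixed $\xi$, the vector $z=z(\phi,\xi)$ is uniform. Define
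$$\Phi_\xi(g)=\mathbb E\Big[g(\phi)\Big([z=0]-\sum_{B\in\mathcal B}[z=1_B]\Big)\Big].$$
Since $1+|\mathcal B|\le2^m$, we have $\Phi_\xi(A(\cdot,\xi))\ge2^{-m-1}$. Put $H=1+\max h$ and $c=2^{-m-1}/(H+1)$. As $A\le H$, summing over $\nu$ shows that some $\nu$ satisfies
$$\Phi_\xi(A_\nu(\cdot,\xi))\ge c\,\mathbb EA_\nu(\cdot,\xi)+c/M.$$
Assign $\xi$ to this $\nu$. The left side is at most $\mathbb EA_\nu(\cdot,\xi)$, so this mean is at least $c/M$. Dividing the column by its mean gives a probability density $g_\xi$ with
$$g_\xi\le HM/c,\qquad\Phi_\xi(g_\xi)\ge c.\tag{1}$$

Let $\phi_{-j}$ denote all the $\phi_i$ with $i\ne j$, and consider the seminorms
$$\|g\|_{j,t}=\mathbb E\,\Big|\,\mathbb E\big[(-1)^{\phi_j(t)}g(\phi)\,\big|\,\phi_{-j}\big]\Big|.$$
If $g$ is a density, this is the mean absolute bias of the bit $\phi_j(t)$ under $g$, given $\phi_{-j}$. A bit with bias $b$ has relative entropy at least $b^2/2$ from a uniform bit. Relative entropy from a product measure is superadditive. With the chain rule and Jensen's inequality, this gives
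$$\sum_t\|g\|_{j,t}^2\le2\,\mathbb E[g\ln g]\le2\ln\max g.\tag{2}$$

By (1), under $g_\xi$ the probability of $z=0$ exceeds that of $z=1_B$ by at least $c$, for every $B$. Pass from $0$ to $1_B$ one bit at a time. At some $j\in B$ the probability changes by at least $c/m$. The other bits of $z$ are functions of $\phi_{-j}$, so
$$\|g_\xi\|_{j,\chi_j(\xi)}\ge c/m.\tag{3}$$
Thus the set $J$ of indices satisfying (3) meets every $B$.

The densities assigned to one $\nu$ span a space of dimension at most $\beta$. Choose among them a basis $(g_l)$ of maximum volume. By Cramer's rule, each of them has coefficients of absolute value at most 1 in this basis. Hence (3) puts $\chi_j(\xi)$ in the set
$$V_{\nu,j}=\Big\{t:\sum_l\|g_l\|_{j,t}\ge c/m\Big\}.$$
By Cauchy–Schwarz, (1) and (2), this set has at most $2(m/c)^2\beta^2\ln(HM/c)$ elements. Finally, $\nu$, $J$ and the values $\chi_j(\xi)\in V_{\nu,j}$ for $j\in J$ leave at most $W$ possibilities for $\xi$. Counting these choices proves the bound. □

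The third lemma produces such matrices from measurements.

**Lemma 4.** *Assume Conditions 1 and 2, and fix $N$ and the digits. For either loss there is a list of $n$ residuals with the following property. Let $F:G\to\mathbb R_{\ge0}$ be a sum of functions of linked pairs of digits, and let $\eta>0$. For all small $\tau$ there are $w\ge0$ and $c\le\mathrm{OPT}(w)$ with*
$$|w\cdot L(\Theta^\tau(\xi))-c-F(\xi)|\le\eta\qquad(\xi\in G).$$
*One can take $n=O(NP^2)$ under the truncated $L_2$-norm, or if all digits belong to one model. Otherwise one can take $n=O(N^2P^2)$.*

We use one observation for both losses. Two different digits are functions of
$$s=q'\lambda(\xi_a)+q\lambda'(\xi_b),\tag{4}$$
as is seen by reducing modulo $q$ and $q'$. The values of $s$ on $G$ lie in an interval of $O(NP^2)$ integers. For a digit paired with itself, take $s=\lambda$.

*Proof. (0–1 loss)* Consider bounded $\xi$ at which the functions of a level-1 probe are bounded away from zero. For small $\tau$, its loss there is $[f_a>0]$ or $[f_a>0][f_b>0]$.

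For a pair within one model, include the steps $[s>j]$ and $[s<j]$ for the half-integers $j$ in the range of $s$. For a linked pair in two models, include the four quadrants at every pair of half-integer thresholds for $\lambda$ and $\lambda'$. There are $O(N^2P^2)$ of these. Opposite steps sum to 1, and so do the four quadrants. Up to constants, we therefore have both signs of each. They span all functions of $s$ and of $(\lambda,\lambda')$, respectively. So nonnegative weights on these probes produce $F$ on $G$, up to an additive constant.

It remains to ensure that the optimum lies on $G$. Take $\zeta\in(0,\frac18)$ so small that all forms above change by less than $\frac14$ when every coordinate moves by at most $2\zeta$. For each coordinate $s$, add probes for
$$[s<-\zeta],\qquad[s>N-1+\zeta],\qquad[s>j+\zeta],\qquad[s<j+1-\zeta],$$
where $0\le j\le N-2$. For bounded $\xi$ and small $\tau$, their total loss is at least $N-1$, with equality on $G$. It is at least $N$ if $s$ is farther than $2\zeta$ from $\{0,\dots,N-1\}$. Give these probes a common weight exceeding the total weight so far. Then add anchors of kind (a), with $G$ inside the ball of radius $R$, each weighing more than all probes together.

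An optimal tuple now has all anchors as inliers, so after reordering it is $\Theta^\tau(\xi)$ with $\xi$ bounded. This $\xi$ must be within $2\zeta$ of a grid point in every coordinate, and that grid point costs no more. Since $F\ge0$, the additive constant is at most $\mathrm{OPT}(w)$. □

*Proof. (Truncated $L_2$-norm)* Give a probe weight of order $1/\sigma$, and a list of anchors of kind (b) weight of order $\tau^{-2}$. After subtracting constants, the weighted losses of a single-model probe, a level-$\frac12$ probe and list $a$ converge to
$$\min(f_a,0),\qquad\min(f_a,f_b),\qquad|\xi_a|^2.\tag{5}$$
Call a function on $G$ *available* if it is a constant plus a nonnegative combination of the limits (5) that we include.

Every affine function is available, by using $\pm$ each coordinate with a threshold outside the grid. Suppose an integer form $s$ has probes with their kink at every integer in its range. Then every concave function of $s$ is available. Condition 1 supplies such probes for forms on one model, and Definition 4 supplies them for $q'\lambda\pm q\lambda'$.

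For a form $u\cdot\xi_a$ on one model, the identity
$$(u\cdot\xi_a)^2=|u|^2|\xi_a|^2-\sum_{i<j}(u_i\xi_{a,j}-u_j\xi_{a,i})^2$$
makes its square available. For the form (4) on two models, use
$$s^2=2(q'\lambda)^2+2(q\lambda')^2-(q'\lambda-q\lambda')^2.$$
Any function on a finite interval of integers is a concave function plus a positive multiple of the square. So $F$ is available. We have used a bounded number of forms, each with $O(NP^2)$ probes, and this list does not depend on $F$.

Let $\tilde F$ be the same combination of the functions (5), viewed on all of $\mathbb R^{dk}$. It is continuous, nonnegative on $G$, and at least $-O(1+|\xi|)$. For large $\Lambda$ we therefore have
$$\tilde F+\Lambda\operatorname{dist}(\xi,G)^2\ge-\eta/3\quad\text{everywhere}.\tag{6}$$
The added term needs the anchors and $O(N)$ further probes, since
$$\operatorname{dist}(s,\{0,\dots,N-1\})^2=s^2+2\sum_{j=0}^{N-2}\min(j+\tfrac12-s,0).$$
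We obtain weights $w$ and constants $c_\tau$ such that $w\cdot L(\Theta^\tau(\xi))-c_\tau$ converges to the left side of (6).

Now consider any tuple that costs no more than $\Theta^\tau(0)$. Each anchor has weight $\Omega(\tau^{-2})$, while the probes have total weight $O(\tau^{-1})$. So every anchor is an inlier. There are $k$ lists and $k$ models, so each list is served by its own model. After reordering, the tuple is $\Theta^\tau(\xi)$ with anchor cost $\Omega(|\xi|^2)$. By item 3 of Definition 3, and because losses lie in $[0,1]$, the probes save only $O(|\xi|)$ compared with $\xi=0$. Hence $\xi$ is bounded independently of $\tau$.

Uniform convergence and (6) now show that $c=c_\tau-2\eta/3$ has both required properties for small $\tau$. □

*Proof (Theorem 2).* Let $\mathcal B$ be the bramble. Introduce one bit for each pair of a member $B$ and a digit in $B$. For Boolean variables $z_B$,
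$$\Big(\sum_Bz_B-1\Big)^2=1-\sum_Bz_B+2\sum_{\{B,B'\}}z_Bz_{B'}.$$
On the right, replace each occurrence of $z_B$ by a bit of $B$. In each product, choose bits whose digits are equal or linked. Then add $|\mathcal B|$ times the number of pairs of unequal bits that belong to linked digits of the same member. Call the result $h$.

If the bits are constant on each member, $h$ equals the square. Otherwise connectivity makes the added term at least $|\mathcal B|$, so $h\ge0$. Thus $h$ satisfies the assumptions of Lemma 3, with $\chi_j$ the digit of bit $j$ and $W=N^{dk-\gamma}$. The number $m$ of bits is bounded independently of $N$.

For every labelling $\phi$, Lemma 4 applies to $F=h(z(\phi,\cdot))$ with $\eta=2^{-m-1}$. There are finitely many labellings, so one $\tau$ serves all of them. For the resulting residuals, Lemmas 2 and 3 show that every exact formulation satisfies
$$M\big(C(\beta+1)^2\log2M\big)^m\ge N^\gamma.$$
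Given $n$, take the largest $N$ allowed by Lemma 4, and pad the list with copies of weight zero. Then $N=\Omega(n^{1/(1+2/\mu)})$ or $N=\Omega(n^{1/(2+2/\mu)})$, according to the case in that lemma. Choose $\mu$ large in terms of $\delta$, and then the exponent $c$ of Definition 2 small in terms of $\delta$ and $m$. □

## 5. Applications

We verify the assumptions of Theorem 2 for quadratic residuals and then for registration.

### 5.1. Quadratic Residuals

**Theorem 3.** *Let $d\ge2$ and $k\ge1$. Quadratic polynomials on $\mathbb R^d$ with bounded inlier regions are $dk$-hard under the truncated $L_2$-norm and $d\max(1,k/2)$-hard under the 0–1 loss.*

*Proof.* Choose generic points $o_1,\dots,o_k$ at mutual distance at least 10. No three are collinear, and no difference is orthogonal to a nonzero integer vector. Put $\theta_a^\tau(\xi_a)=o_a+\tau\xi_a$, and use the scale $\sigma=\tau$.

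Write $y=\theta-o_a$. For Condition 1, take $1+\tau f(0)+\nabla f\cdot y+K|y|^2$ with $K$ large. For Condition 2(a), take $1+|y|^2-\tau^2R^2$ for each $a$. For Condition 2(b), take $|y|^2$ and $|y|^2+y_i$, $i=1,\dots,d$. Their inlier regions lie in $|y|\le2$. The lower bound on their sum of squares holds because each $y_i$ is a difference of two of them.

For two models, put $e=o_b-o_a$. Suppose numbers $\kappa,\kappa'$ and vectors $g,g'$ satisfy
$$2(\kappa'-\kappa)=(g+g')\cdot e,\qquad(g'-g)\cdot e\ne0.\tag{7}$$
Any symmetric Hessian mapping $e$ to $g'-g$ then gives a quadratic $r$ with values $\kappa,\kappa'$ and gradients $g,g'$ at $o_a,o_b$. Add a large multiple, with the sign of $(g'-g)\cdot e$, of the squared distance to the line $o_ao_b$. This makes the Hessian definite and $|r|>2$ at the other points $o_c$. Adding $\tau$ times an affine function sets the constant terms of $f_a$ and $f_b$ freely.

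Let $u,u'$ be nonzero integer vectors with $u\ne\pm u'$.

For level 1, put $\kappa=-\operatorname{sign}(u\cdot e)$ and $\kappa'=\operatorname{sign}(u'\cdot e)$. Let $g,g'$ be the multiples of $u,u'$ with $g\cdot e=-5$ and $g'\cdot e=5+2(\kappa'-\kappa)>0$. Then (7) holds, and the gradients $\kappa g,\kappa'g'$ of $|r|$ are positive multiples of $u,u'$.

For level $\frac12$, put $\kappa=\frac12$, $\kappa'=-\frac12$ and $(g,g')=c(u,u')$, where $c=-2/((u+u')\cdot e)$. Again (7) holds, and $f_a-f_b$ has linear part $c(u\cdot\xi_a+u'\cdot\xi_b)$.

As digits, take each coordinate of $\xi$ modulo $\mu$ primes of its own. Their product is at least $N$, so the digits determine $\xi$. Any two digits are linked, because $q'\lambda\ne\pm q\lambda'$ as coefficient vectors. The singletons form a bramble, and Theorem 2 applies with $\gamma=dk$. For $k=1$, use its last statement. □

### 5.2. Image Registration

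**Theorem 4.** *For every $k\ge1$, planar rigid registration is 3-hard under both losses.*

*Proof.* Identify the plane with $\mathbb C$, and write $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. Let $R_1,\dots,R_k$ be distinct rational points of the unit circle in the open first quadrant. Let $H$ be a large integer with all $HR_a\in\mathbb Z[\mathrm i]$. For $\xi_a=(t,\alpha)\in\mathbb C\times\mathbb R$, define
$$\theta_a^\tau(t,\alpha):\ x\mapsto R_a\big(e^{\mathrm i\tau^2\alpha}x+\tau t-HR_a/\tau\big).$$
Put $T_a=\theta_a^\tau(0)$ and $p_{ab}=H(R_a+R_b)$. Then
$$T_a(x)-T_b(x)=(R_a-R_b)(x-p_{ab}/\tau).\tag{8}$$
For $y=T_a(x)-R_az$, the residual of $(x,y)$ at $\theta_a^\tau(t,\alpha)$ is
$$\big|z+\tau t+(e^{\mathrm i\tau^2\alpha}-1)x\big|.\tag{9}$$

For Condition 1, positive factors can be absorbed in $\sigma$, so there are two cases.

- If $f=j+\langle\omega,t\rangle+s\alpha$ with $|\omega|=1$, take $\sigma=\tau$, $z=(1+\sigma j)\omega$ and $x=(K-\mathrm is)\omega/\tau$. Choose the real number $K$ so that $\tau x$ differs from every $p_{ab}$.
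- If $f=j\pm\alpha$, take $\sigma=\sqrt\tau$, $z=1+\sigma j$ and $x=\mp\mathrm i\tau^{-3/2}$.

Item 1 of Definition 3 follows from (9), and item 2 from (8). Item 3 holds because the image of $x$ moves by at most $\tau|t|+\tau^2|\alpha||x|$.

All anchors use $x=\pm1/\tau$. For kind (b), list $a$ has targets $T_a(x)$. Its sum of squares is
$$2\tau^2|t|^2+2\tau^{-2}|e^{\mathrm i\tau^2\alpha}-1|^2.\tag{10}$$
This has the required limit, and the required lower bound when $|\tau^2\alpha|\le\pi$. Targets in different lists are at least $(H|R_a^2-R_b^2|-2)/\tau$ apart, while sources are at most $2/\tau$ apart. For large $H$, no rigid motion has inliers in two lists.

For kind (a), use the targets $T_a(x)+(1-2\tau R)\omega$ with $\omega\in\{\pm1,\pm\mathrm i\}$. They are inliers when $|\xi|\le R$. Conversely, suppose they are all inliers. The same separation shows that one motion $\theta$ serves all eight anchors with index $a$. Then $\langle\omega,\theta(x)-T_a(x)\rangle\ge-2\tau R$ for all four $\omega$ and both $x$. By (10), $|\xi_a|=O(R)$.

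Now use the coordinate digits of model 1, as in Theorem 3, and apply Theorem 2 with $\gamma=3$. □

### 5.3. Multiple Model Registration

Two of our motions can share a measurement only near the point where they agree. They can therefore exchange only the displacement of that point. Brambles let us recover almost all the parameters despite this.

**Theorem 5.** *Let $k\ge2$ and $\gamma=\max(2k,3k-6)$. Planar rigid registration is $\gamma$-hard under the truncated $L_2$-norm and $\gamma/2$-hard under the 0–1 loss.*

*Proof.* Keep the notation of Theorem 4. For $a\ne b$, put
$$m_{ab}=t_a+\mathrm i\alpha_ap_{ab}.$$
This is a Gaussian integer on $G$. One such value leaves at most $N$ possibilities for $\xi_a$. Two values $m_{ab},m_{ac}$ determine $\xi_a$, because $p_{ab}\ne p_{ac}$.

*Probes.* Given unit complex numbers $\omega,\omega'$ and a level $\kappa$, put $z=(\kappa+\tau j)\omega$ and $z'=(\kappa+\tau j')\omega'$. Take
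$$x=\frac{p_{ab}}\tau+\frac{R_az-R_bz'}{R_a-R_b},\qquad y=T_a(x)-R_az=T_b(x)-R_bz'.$$
The last equality is (8). By (8) and (9), this is a probe at level $\kappa$ and scale $\tau$ for $\langle\omega,m_{ab}\rangle+j$ and $\langle\omega',m_{ba}\rangle+j'$.

*Digits.* For large $N$, the interval $[P,2P]$ contains any fixed number of primes $q\equiv1\pmod4$. Write each as $q=\pi\bar\pi$ in $\mathbb Z[\mathrm i]$. The *port* $(a,b)$ consists of $3\mu$ digits
$$\langle\pi^2,m_{ab}\rangle\bmod q.$$
If $q$ divides $\langle\pi^2,m\rangle=(\bar\pi^2m+\pi^2\bar m)/2$, then $\pi$ divides $m$. Suppose two grid points agree on a whole port. The difference $m$ of their values $m_{ab}$ then has $|m|^2$ divisible by a number of size at least $N^3$. As $|m|^2=O(N^2)$, it is zero. So a port determines $m_{ab}$.

Every digit of port $(a,b)$ is linked to every digit of port $(b,a)$. Indeed, $q'\pi^2$ and $q\pi'^2$ have the same modulus $qq'$, so the probes above satisfy Definition 4.

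Given a hitting set $J$, call a port *closed* if it is contained in $J$, and *open* otherwise.

*The exponent $2k$.* Let a member of the bramble consist of one digit from every port of one model. Any two members intersect or are joined by a link. A hitting set closes a port of every model, since otherwise some member avoids it. This leaves at most $N^k$ possibilities for $\xi$.

*The exponent $3k-6$.* Let $k\ge3$. To form a member, choose three models, and for each of them choose one digit from each of its ports, omitting at most one port. Keep the connected sets obtained in this way. Members that share a model intersect or are joined by a link. Two disjoint triples give nine pairs of models, and at most six pairs are affected by omitted ports. So this is a bramble.

Let $J$ hit it, and let $U$ be the set of models with at most one closed port. The other models are determined by $J$. Join $a,b\in U$ if both $(a,b)$ and $(b,a)$ are open. This graph has no path on three vertices. Otherwise, a digit outside $J$ from every open port of those three models would form a member avoiding $J$. So the graph is a matching.

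Put $f=|U|$. Each missing edge requires its own closed port, so at least $\binom f2-\lfloor f/2\rfloor$ of the models in $U$ have a closed port. This number is at most $f$, which forces $f\le4$.

- If $f=4$, all four have a closed port, leaving at most $N^4$ possibilities.
- If $f=3$, at least two do, leaving at most $N^5$.
- If $f\le2$, there are at most $N^6$ possibilities.

Theorem 2 now gives both exponents. □

## 6. Conclusions

Among bounded-width convex formulations that are exact for all nonnegative weights, the $O(n^d)$ enumeration of Ask, Enqvist and Kahl has the best possible exponent for one model. This holds for quadratic residuals with $d\ge2$ and for their registration problem. For several models, the exponent $dk$ can be halved under the 0–1 loss, and in general no further. Under the truncated $L_2$-norm it cannot in general be lowered at all.

Our examples use nearly degenerate measurements and widely varying weights, so they do not rule out relaxations that succeed on typical data or for unit weights only. For rigid registration, the exact exponent remains open for $k\ge2$ under the truncated $L_2$-norm and for $k\ge3$ under the 0–1 loss.
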